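# Concentration of the Hypergeometric Distribution to Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound every hypergeometric tail that starts beyond the mode by a decreasing sequence of explicit integrals. For a population of size $n$, the $r$-th bound is within a factor $1+(8r^2/(n+1))^r$ of the true probability, whatever the sample size and the number of defectives. For deviations $\gamma\ge2$ we also give closed forms whose relative error has any prescribed order in $1/(\sigma+\gamma)$, where $\sigma^2$ is the variance.

&nbsp;

Let $K=K(n_1,n,m)$ be the number of defectives in a sample of size $n_1$, drawn without replacement from a population of size $n$ that contains $m$ defectives. The tails of $K$ control symmetrization arguments in learning theory, and they are the $p$-values of Fisher's exact test. The theorem of Hush and Scovel (Hush & Scovel, 2003) states that for $\gamma\ge2$

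$$\mathcal P(K-E(K)>\gamma)<e^{-2\alpha(\gamma^2-1)},\qquad \alpha=\max\Big(\tfrac1{n_1+1}+\tfrac1{n-n_1+1},\ \tfrac1{m+1}+\tfrac1{n-m+1}\Big),\tag{1}$$

and likewise for the lower tail. Other exponential bounds appear in (Serfling, 1974), (Bardenet & Maillard, 2015) and (Greene & Wellner, 2017), and geometric series bounds in (Hämäläinen, 2014). Each of them can overestimate the tail by an arbitrarily large factor. Here we obtain bounds whose relative error is smaller than any prescribed power of $1/n$, uniformly in the remaining parameters. We write the tail as an integral of a Gauss hypergeometric function and truncate a continued fraction for its logarithmic derivative.

The statements need some notation. We assume $1\le m,n_1\le n-1$, since otherwise $K$ is constant, and we write $n_2=n-n_1$ and $p(k)=\mathcal P(K=k)$. Put

$$a=\frac{(m+1)(n_1+1)}{n+2},\qquad y=k-a,\qquad g(k)=\frac{k(n_2-m+k)}{n+1}\,p(k).$$

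The integer $\lfloor a\rfloor$ is a mode of $K$, and $E(K)<a<E(K)+1$. Next put

$$s_j=\frac{(m+j+1)(n-m+j+1)(n_1+j+1)(n_2+j+1)}{(n+2j+2)^2(n+2j+3)},\qquad s=s_0,$$

$$e_j=\frac12-\frac{(n-2m)(n-2n_1)}{2(n+2j)(n+2j+2)},\qquad \kappa_j=\frac{s_j}{n+2j+1}.$$

Let $M_r$ be the symmetric tridiagonal matrix with diagonal $e_1,\dots,e_r$ and off-diagonal $\sqrt{\kappa_1},\dots,\sqrt{\kappa_{r-1}}$. Let $x_1,\dots,x_r$ be its eigenvalues, which we will see lie in $(0,1)$. Let $\omega_i$ be the squared first coordinate of a unit eigenvector for $x_i$, and set $\nu_i=s\omega_i/(x_i(1-x_i))$. The numbers $x_i$ and $\nu_i$ do not depend on $k$.

**Theorem 0.1.** *Let $k$ be an integer with $a\le k\le\min(m,n_1)$. For integers $r\ge1$ define*

$$U_r(k)=g(k)\int_0^1(1-z)^{y-1}\prod_{i=1}^r\Big(\frac{(1-z)^{x_i}}{1-x_iz}\Big)^{\nu_i}dz .$$

*Then $U_r(k)$ decreases to $\mathcal P(K\ge k)$ as $r\to\infty$, and*

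$$\mathcal P(K\ge k)\ \le\ U_r(k)\ \le\ \Big(1+\Big(\frac{8r^2}{n+1}\Big)^r\Big)\,\mathcal P(K\ge k).\tag{2}$$

*If $s\ge4r$, then $8r^2$ may be replaced by $5r$.*

The integral can be removed if we measure the error against the variance and the deviation instead of $n$. For $\xi\ge0$ and $V>0$ let $J_i(\xi,V)=\int_0^\infty\tau^ie^{-\xi\tau-V\tau^2/2}d\tau$. If $Y=(1-\Phi)/\Phi'$ is the Mills ratio of the standard normal distribution, then

$$J_0=Y(\xi/\sqrt V)/\sqrt V,\qquad \xi J_0+VJ_1=1,\qquad \xi J_i+VJ_{i+1}=iJ_{i-1}\quad(i\ge1).\tag{3}$$

Write $F={}_2F_1$, and define rational numbers $\lambda_i$ by the Taylor expansion

$$e^{-a\tau+s\tau^2/2}F(m+1,n_1+1;n+2;1-e^{-\tau})=\sum_{i\ge0}\lambda_i\tau^i .$$

**Theorem 0.2.** *Let $k$ be as in Theorem 0.1, and suppose that $y+\sqrt s\ge1$, as is the case when $k-E(K)\ge2$. Put $N_q(k)=g(k)\sum_{i=0}^q\lambda_iJ_i(y,s)$. For every integer $r\ge1$ there is a constant $D_r$, depending only on $r$, such that*

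$$\Big|\frac{N_{3r-1}(k)}{\mathcal P(K\ge k)}-1\Big|\le\frac{D_r}{(y+\sqrt s)^r}.\tag{4}$$

*Moreover, with $w=y/\sqrt s$ and $\delta=\frac{(n-2m)(n-2n_1)}{(n+2)(n+4)}$,*

$$N_3(k)=\frac{g(k)}{\sqrt s}\Big(Y(w)+\frac{\delta}{6\sqrt s}\big(w^2+2-(w^3+3w)Y(w)\big)\Big)$$

*satisfies*

$$\Big|\frac{N_3(k)}{\mathcal P(K\ge k)}-1\Big|\le\frac1{3s+6y^2-3/8}.\tag{5}$$

Lower tails follow by symmetry. The variable $n_1-K$ has the law of $K(n_1,n,n-m)$, for which $a$ becomes $n_1+1-a$, so Theorem 0.1 gives $\mathcal P(K\le k-1)$ when $k\le a$. It therefore applies to at least one side of every division of the support into a lower and an upper part.

We compare these results with earlier ones before proving them. First, every $U_r$ improves (1) at every point. The law of $K-E(K)$ is unchanged when $m$ and $n_1$ are exchanged, and also when both are replaced by their complements in $n$. So we may apply Serfling's inequality

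$$\mathcal P(K-E(K)\ge\gamma)\le e^{-2n\gamma^2/(l(n-l+1))},$$

in which $l$ is the sample size, with $l=\min(n_1,n_2,m,n-m)$. Since $l\le n/2$, we have $\frac n{l(n-l+1)}\ge\frac{n+2}{(l+1)(n-l+1)}=\alpha$. Also $e^{2\alpha}\ge e^{8/(n+2)}>1+\frac8{n+1}$. Hence for $\gamma\ge2$ and any $k>E(K)+\gamma$ in the support,

$$U_r(k)\le U_1(k)\le\Big(1+\frac8{n+1}\Big)e^{-2\alpha\gamma^2}<e^{-2\alpha(\gamma^2-1)}.$$

Second, (2) is two-sided, so no valid upper bound can improve on $U_r$ by more than the factor in (2). That factor is $1+\mathcal O(n^{-r})$ for fixed $r$, and it is at most $1+e^{-2r}$ whenever $n\ge60r^2$. For $r=1$ the integral is an incomplete beta function, a familiar kind of approximation to these tails (Wise, 1954; Molenaar, 1970). The contribution of Theorem 0.1 is the passage to every $r$. We know of no earlier bound with uniform relative error even $\mathcal O(n^{-2})$.

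Third, let $\sigma^2$ be the variance of $K$ and let $\gamma=k-E(K)\ge2$. The inequality $(m+1)(n-m+1)\ge m(n-m)(1+2/n)^2$ and its analogue for $n_1$ give $s\ge\frac45\sigma^2$, and we have $y\ge\gamma/2$. So the errors in (4) and (5) are $\mathcal O((\sigma+\gamma)^{-r})$ and $\mathcal O((\sigma+\gamma)^{-2})$, up to the end of the support. The model for Theorem 0.2 is the Mills ratio estimate for the binomial distribution in (McKay, 1989), whose error has order $(\sigma+\gamma)^{-1}$. Related work includes the normal bounds for hypergeometric sums in (Nicholson, 1956) and the constant-factor binomial bounds in (Zhu, Li, & Hayashi, 2022). Inequalities of the type proposed in (Harremoës, 2014) place a normal tail between $\mathcal P(K>k)$ and $\mathcal P(K\ge k)$. They locate the tail to within one lattice step, which is a relative uncertainty of order $1/\sigma$ near the mean and more further out.

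Several tools in the proofs are classical. Identity (6) is a form of the relation between Fisher's test and the posterior law of the odds ratio (Altham, 1969). The continued fraction is the even part of that of Gauss, and its representation by a positive measure is well known (Wall, 1948). The pairs $(x_i,\omega_i)$ form a Gauss quadrature rule (Golub & Welsch, 1969). Products of powers like the one in $U_r$ are the building blocks of the densities studied in (Bondesson, 1992). What we add is the use of these tools to bound the tail, together with the uniform error estimates.

*Proof of Theorem 0.1.* For $j\ge0$ put

$$A_j=m+1+j,\qquad B_j=n_1+1+j,\qquad C_j=n+2+2j,\qquad F_j(z)=F(A_j,B_j;C_j;z).$$

Each $F_j$ has positive Taylor coefficients. We begin by showing that

$$\mathcal P(K\ge k)=g(k)I(k),\qquad I(k)=\int_0^1(1-z)^{k-1}F_0(z)\,dz.\tag{6}$$

Let $d=n_2-m+k$. Since $k\ge a$, both $k$ and $d$ are positive integers. In terms of rising factorials, let $u_i=\frac{(m+1)_i(n_1+1)_i}{(n+2)_i(k+1)_i}$, so that $u_i=\mathcal O(i^{-d-1})$. Termwise integration gives $kI(k)=\sum_iu_i$ and $I(k+1)=\sum_iu_i/(k+1+i)$. Summing the identity

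$$\Big(d-\frac{(m-k)(n_1-k)}{k+1+i}\Big)u_i=(n+1+i)u_i-(n+2+i)u_{i+1}$$

over $i\ge0$ gives $kd\,I(k)-(m-k)(n_1-k)I(k+1)=n+1$. Since $(m-k)(n_1-k)p(k)=(k+1)(d+1)p(k+1)$, this says that

$$g(k)I(k)-g(k+1)I(k+1)=p(k).$$

Summing from $k$ to $\min(m,n_1)$ proves (6).

To expand $F_0$, define

$$a_j=\frac{A_jB_j}{C_j},\qquad b_j=A_j-a_j,\qquad c_j=B_j-a_j,\qquad d_j=\frac{(C_j-A_j)(C_j-B_j)}{C_j}.$$

These numbers are positive and sum to $C_j$. They satisfy $a_0=a$ and $d_j-a_j=n_2-m$. Direct substitution gives

$$s_j=\frac{a_jd_j}{C_j+1}=\frac{b_jc_j}{C_j+1}=(C_j-1)\kappa_j,\tag{7}$$

$$e_j=a_j-a_{j-1}=d_j-d_{j-1}=\frac{b_{j-1}+c_j}{C_j-1},\qquad 1-e_j=\frac{a_{j-1}+d_j}{C_j-1}.\tag{8}$$

We need the two relations

$$(1-z)\frac{dF_j}{dz}=a_jF_j-s_jzF_{j+1},\qquad F_{j-1}=(1-e_jz)F_j-\kappa_jz^2F_{j+1}.\tag{9}$$

For the first, let $f_i$ be the coefficient of $z^i$ in $F_j$. The coefficients of $z^i$ in $a_jF_j-(1-z)\,dF_j/dz$ and in $s_jzF_{j+1}$ both equal $f_i\,i\,d_j/(C_j+i)$. For the second, we use Gauss's contiguous relation

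$$F(A,B;C;z)=F(A,B+1;C+1;z)-\frac{A(C-B)}{C(C+1)}\,zF(A+1,B+1;C+2;z).$$

Write $F_j^*=F(A_j,B_j+1;C_j+1;z)$. Applying the relation to $(A_j,B_j,C_j)$ and to $(B_j,A_{j-1},C_j-1)$ gives

$$F_j=F_j^*-\frac{b_jz}{C_j+1}F_{j+1},\qquad F_{j-1}^*=F_j-\frac{c_jz}{C_j-1}F_j^*.$$

Eliminating the starred functions and using (7) and (8) completes the proof of (9).

From now on $z=1-e^{-\tau}$ with $\tau>0$, and a prime denotes $d/d\tau=(1-z)\,d/dz$. Put

$$G_j=F_{j+1}/F_j,\qquad t_j=zG_j,\qquad v_j=s_jt_j,\qquad t=t_0,\qquad v=v_0.$$

Then (9) becomes

$$(\ln F_j)'=a_j-v_j,\qquad \frac1{t_{j-1}}=\frac1z-e_j-\kappa_jt_j,\tag{10}$$

and (6) becomes

$$\mathcal P(K\ge k)=g(k)\int_0^\infty e^{-H}d\tau,\qquad H(0)=0,\quad H'=y+st.\tag{11}$$

We truncate the recursion in (10). Set $t_r^{(r)}=0$ and $1/t_{j-1}^{(r)}=1/z-e_j-\kappa_jt_j^{(r)}$ for $1\le j\le r$. The map $u\mapsto(1/z-e_j-\kappa_ju)^{-1}$ is positive and increasing on $[0,t_j]$. Downward induction therefore gives $0<t_j^{(r)}\le t_j^{(r+1)}\le t_j$ for $j<r$. Subtracting the two recursions gives

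$$\frac{t_{j-1}}{t_{j-1}^{(r)}}-1=\kappa_jt_{j-1}t_j\Big(1-\frac{t_j^{(r)}}{t_j}\Big).$$

The last bracket equals $1$ for $j=r$, and it is at most $t_j/t_j^{(r)}-1$ for $j<r$. Consequently

$$0\le\frac{t_j}{t_j^{(r)}}-1\le\prod_{i=j+1}^r\kappa_it_{i-1}t_i\qquad(0\le j<r).\tag{12}$$

Next we identify the truncations. For $\zeta\in\mathbb R^r$, with $\zeta_{r+1}=0$, equations (7) and (8) give

$$\zeta^TM_r\zeta=\frac{b_0\zeta_1^2}{C_0+1}+\sum_{j=1}^r\Big(\sqrt{\tfrac{c_j}{C_j-1}}\,\zeta_j+\sqrt{\tfrac{b_j}{C_j+1}}\,\zeta_{j+1}\Big)^2.$$

The same formula holds for $\mathrm{Id}-M_r$, with $a_j,d_j$ in place of $b_j,c_j$ and a minus sign inside the square. Both matrices are thus positive definite, so all principal submatrices of $M_r$ have their eigenvalues in $(0,1)$.

By Schur complementation, $t_j^{(r)}$ is the top left entry of $(z^{-1}\mathrm{Id}-M)^{-1}$, where $M$ is the block of $M_r$ with indices $j+1,\dots,r$. The spectral theorem then gives $t_j^{(r)}=\int\frac z{1-xz}\,d\mu_j^{(r)}(x)$ for a probability measure $\mu_j^{(r)}$ on $[0,1]$. In particular

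$$t_0^{(r)}=\sum_{i=1}^r\frac{\omega_iz}{1-x_iz}.$$

The product in (12) is $\mathcal O(z^{2(r-j)})$ as $z\to0$. So each moment of $\mu_j^{(r)}$ equals the corresponding Taylor coefficient of $G_j$ once $r$ is large. It follows that $\mu_j^{(r)}$ converges weakly to a probability measure $\mu_j$ on $[0,1]$, and by analyticity

$$G_j=\int\frac{d\mu_j(x)}{1-xz}\quad(0\le z<1),\qquad \int x\,d\mu_j=e_{j+1},\qquad t_j^{(r)}\uparrow t_j.\tag{13}$$

Define $H_r$ by $H_r(0)=0$ and $H_r'=y+st_0^{(r)}$. For $0<x<1$ we have

$$\int_0^\tau\frac z{1-xz}\,d\tau=\frac{\ln(1-xz)-x\ln(1-z)}{x(1-x)},$$

so $U_r(k)=g(k)\int_0^\infty e^{-H_r}d\tau$, and this integral is finite. Since $H_r\uparrow H$, we conclude from (11) that $U_r(k)\downarrow\mathcal P(K\ge k)$.

We turn to the error. The main step is to bound every factor in (12) in terms of $t$ and $v$ alone. Fix $j\ge1$ and write $G=G_{j-1}$. By (13) and Jensen's inequality,

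$$\frac{d(zG)}{dz}=\int\frac{d\mu_{j-1}}{(1-xz)^2}\ge G^2,\qquad G\ge\frac1{1-e_jz}.$$

Hence $\frac{d}{dz}\ln G\ge\frac{G-1}z\ge\frac{e_j}{1-e_jz}$. On the other hand, (8) and (10) give $(\ln G)'=e_j-v_j+v_{j-1}$. Therefore

$$v_j-v_{j-1}\le\frac{e_j(1-e_j)z}{1-e_jz}\le\min\big(1,\ e_j(1-e_j)t_{j-1}\big).\tag{14}$$

The first bound in (14) gives $v_j\le v+j$. To use the second, divide the identity $a_jd_j=a_{j-1}d_{j-1}+e_j(a_{j-1}+d_j)$ by $C_j-1$. This yields

$$(C_j+1)\kappa_j=s_{j-1}+e_j(1-e_j),$$

so $s_jt_j\le(C_j+1)\kappa_jt_{j-1}$. By (7) this means that $t_j/(C_j+1)$ is nonincreasing in $j$. Thus

$$\kappa_jt_{j-1}t_j=\frac{t_{j-1}}{C_{j-1}+1}\,v_j\le\frac{t(v+j)}{n+3}.$$

From (12) and the inequality of arithmetic and geometric means we obtain

$$\frac t{t_0^{(r)}}\le1+\Big(\frac X{n+3}\Big)^r,\qquad X=tv+\frac{r+1}2\,t.\tag{15}$$

We now pass from the derivatives of the exponents to the integrals. The function $H_r'$ is positive and increasing, and the inverse functions satisfy $H_r^{-1}\ge H^{-1}$. Therefore

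$$\int_0^\infty e^{-H_r}d\tau=\int_0^\infty\frac{e^{-u}\,du}{H_r'(H_r^{-1}(u))}\le\int_0^\infty\frac{e^{-u}\,du}{H_r'(H^{-1}(u))}=\int_0^\infty\frac{H'}{H_r'}\,e^{-H}d\tau.$$

Let $\langle\cdot\rangle$ and $\|\cdot\|_r$ denote the mean and the $L^r$ norm for the probability density proportional to $e^{-H}$ on $(0,\infty)$. Since $y\ge0$, we have $H'/H_r'\le t/t_0^{(r)}$. So (15) gives

$$\frac{U_r(k)}{\mathcal P(K\ge k)}\le1+\Big(\frac{\|X\|_r}{n+3}\Big)^r.\tag{16}$$

To bound $\|X\|_r$ we use two pointwise inequalities. With $\theta=\frac{n+3}{n+1}$, they are

$$t'\le1+t,\qquad t\le\theta(2+v).\tag{17}$$

The first follows from (13), since $t'=\int\frac{1-z}{(1-xz)^2}\,d\mu_0\le G_0\le1+t$.

For the second, note that $F_0$ is increasing, so $v\le a_0$ by (10). Euler's transformation

$$F_0=(1-z)^{d_0-a_0}F(C_0-A_0,C_0-B_0;C_0;z)$$

shows in the same way that $v\le d_0$. In particular $t$ is bounded, and (7) gives $(a_0+d_0)t\le2(n+3)$. Since $a\le k\le\min(m,n_1)$, we have $b_0,c_0\ge1$, and so

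$$(b_0+c_0-1)t\le b_0c_0t=(n+3)v.$$

Adding the last two estimates gives $(n+1)t\le(n+3)(2+v)$, which proves (17).

Now use $v\le H'$ and $t(0)=0$, and integrate by parts:

$$\langle(tv)^r\rangle\le s^{r-1}\langle H't^{2r-1}\rangle=(2r-1)s^{r-1}\langle t^{2r-2}t'\rangle\le(2r-1)\langle(tv)^{r-1}(1+t)\rangle.$$

With $\chi=\|t\|_r$, the inequalities of Hölder and Minkowski give

$$\|tv\|_r\le(2r-1)(1+\chi),\qquad \|X\|_r\le(2r-1)(1+\chi)+\frac{r+1}2\chi.\tag{18}$$

By (17) and (18),

$$\chi^2\le\|t^2\|_r\le\theta\big(2\chi+\|tv\|_r\big)\le\theta\big((2r+1)\chi+2r-1\big).$$

This forces $\chi\le\theta(2r+2)$. For $r\ge2$ we get $\|X\|_r\le\theta(5r^2+6r-2)\le8r^2\theta$. For $r=1$ the same quadratic inequality forces $\chi\le\frac72\theta$, so $\|X\|_1\le1+2\chi\le8\theta$. Since $\theta/(n+3)=1/(n+1)$, inequality (16) now gives (2).

Finally, if $s\ge4r$, then $\chi^2\le\|tv\|_r/s\le(1+\chi)/2$. Hence $\chi\le1$, and (18) gives $\|X\|_r\le5r$.

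♦

*Proof of Theorem 0.2.* We keep the notation above and put $H_*=y\tau+s\tau^2/2$. By (6) and (11), the $\lambda_i$ are the Taylor coefficients of $\Lambda=e^{H_*-H}$. By (13), $t=\tau-\delta\tau^2/2+\mathcal O(\tau^3)$, because $\delta=1-2e_1$. Thus $\lambda_0=1$, $\lambda_1=\lambda_2=0$ and $\lambda_3=s\delta/6$. The formula for $N_3$ follows from (3).

We first prove (4). Let $\ell=1/(y+\sqrt s)\le1$ and $h=\ell\sqrt s\le1$. From (13) we have $1-e^{-\tau}\le t\le e^\tau-1$, so $\ell^2/3\le\int_0^\ell t\,d\tau\le\ell^2$. Let $f$ be either $H$ or $H_*$. Then $f$ is convex and increasing, $f(0)=0$, and

$$\tfrac13\le1-h+\tfrac13h^2\le f(\ell)\le1-h+h^2\le1.$$

By convexity, $f\le\tau/\ell$ on $[0,\ell]$ and $f\ge\tau/(3\ell)$ beyond $\ell$. Hence $I_f=\int_0^\infty e^{-f}d\tau$ lies in $[\ell/2,4\ell]$.

Convexity also makes $f$ superadditive. The function $T(\tau)=\int_\tau^\infty e^{-f}$ therefore satisfies $T\le I_fe^{-f}=-I_fT'$, so $T\le I_fe^{-\tau/I_f}$. For integers $q\ge1$ it follows that

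$$\int_0^\infty\tau^qe^{-f}d\tau\le q!\,(4\ell)^{q+1}.\tag{19}$$

For complex $|\tau|\le\frac12$ we have $|z|<\frac23$, so (13) extends $t$ analytically with $|t|\le2$. The Schwarz lemma then gives $|t-\tau|\le10|\tau|^2$. On the disc of radius $\rho=\ell^{2/3}/2$ we obtain $|H-H_*|\le\frac{10}3s\rho^3\le\frac5{12}$. So $|\Lambda|\le2$ there, and $|\lambda_i|\le2\rho^{-i}$.

Let $\Lambda_q=\sum_{i<q}\lambda_i\tau^i$. For $0\le\tau\le\rho/2$ we have $|\Lambda-\Lambda_q|\le4(\tau/\rho)^q$, and for $\tau>\rho/2$ we have $|\Lambda_q|\le4(2\tau/\rho)^q$. In both cases

$$|e^{-H}-\Lambda_qe^{-H_*}|\le(2\tau/\rho)^q\big(e^{-H}+4e^{-H_*}\big).$$

Integrate, apply (19), and divide by $I_H\ge\ell/2$. The relative error is at most $40\,q!\,16^q\ell^{q/3}$, and taking $q=3r$ proves (4).

To prove (5), let $\xi,V,W,Z$ be the first four derivatives of $H$. By (13),

$$V=s\int\phi_x\,d\mu_0(x),\qquad \phi_x=\frac{e^{-\tau}}{(1-x+xe^{-\tau})^2}.$$

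The function $\beta_x=\phi_x'/\phi_x=\frac{2xe^{-\tau}}{1-x+xe^{-\tau}}-1$ takes values in $[-1,1]$, and $\phi_x''/\phi_x=(3\beta_x^2-1)/2$. Let a bar denote the average over $x$ with weight proportional to $\phi_x\,d\mu_0$. Then

$$W=V\,\overline\beta,\qquad Z=V\,\big(3\overline{\beta^2}-1\big)/2.\tag{20}$$

Write $J_i=J_i(\xi(\tau),V(\tau))$ and $R=J_0-WJ_3/6$, so that $g(k)R(0)=N_3(k)$. Since $J_i'=-VJ_{i+1}-WJ_{i+2}/2$, the recurrence (3) gives

$$\xi R-R'=1+\eta,\qquad \eta=\frac{ZJ_3}6-\frac{W^2J_5}{12}.$$

The function $R$ is bounded as $\tau\to\infty$, because $\xi$ is positive and increasing and $|W|\le V\le s(1+t)$. Integrating $-(Re^{-H})'$ therefore gives $R(0)=\int_0^\infty(1+\eta)e^{-H}d\tau$. By (11) it suffices to bound $|\eta|$.

By (3) we have $VJ_5\le4J_3$. So (20) yields

$$\frac{VJ_3}6\ \ge\ \eta\ \ge\ \frac{VJ_3}{12}\Big(3\overline{\beta^2}-1-4\overline\beta^{\,2}\Big)\ \ge\ -\frac{VJ_3}6.$$

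The recurrence (3) also gives

$$1=\xi VJ_2+(\xi^2+V)J_1,\qquad 2J_1=\xi J_2+VJ_3,\qquad 3J_2\ge\xi J_3.$$

Together these imply $1\ge(V^2/2+\xi^2V)J_3$, and hence $|\eta|\le1/(3V+6\xi^2)$.

Lastly, $V'=W\ge-V=-\xi'$, so $V\ge s-v$, where $v=\xi-y\ge0$. Therefore

$$V+2\xi^2\ge s+2y^2+2v^2-v\ge s+2y^2-\tfrac18 .$$

The right side is positive because $s+2y^2\ge\frac23(y+\sqrt s)^2\ge\frac23$. This proves (5).

♦
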